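# The Limits of Bounded Regret in Dynamic Fair Allocation with Ambiguous Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $T$ sequentially arriving resources of finitely many types to agents with linear utilities. The planner knows only a compact convex set $K$ of strictly positive probability vectors that contains the conditional law of each arrival given the past. This allows misspecification, non-stationarity and serial dependence at once. For positive, generic utilities and full-dimensional $K$, we determine exactly when regret against the hindsight optimum can be bounded, and its minimax order when it cannot. If $K$ is a polytope, the minimax egalitarian regret is $O(1)$, $\Theta(T^{1/4})$, $\Theta(\sqrt T)$ or $\Theta(T)$, and all four cases occur with two agents and two types. For Hölder means with parameter $q\in(-\infty,1)$, the corresponding rates are $O(1/T)$, $\Theta(T^{-1/2})$, $\Theta(1)$ and $\Theta(T)$. For other convex sets only the second rate can change, and we give a formula for it. A deterministic criterion decides which case holds, and one policy attains every rate. Without genericity, we prove that the minimax egalitarian regret is either linear or $O(\sqrt T)$, and that it is bounded whenever it is sublinear on a neighborhood of $K$.

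## 1. Introduction

Food banks and advertising platforms divide resources among a fixed group of agents as the resources arrive. A demanding yardstick for such a planner is her regret, the welfare she loses relative to a clairvoyant who sees all arrivals in advance. Balseiro and Xia (2022) showed that, for every Hölder-mean welfare metric, regret can be bounded independently of the horizon. Their arrivals are independent and identically distributed (IID) according to a known finite distribution. They asked for policies that tolerate a wrong distribution, inexact fluid solutions and dependence over time.

Such tolerance must have a limit, since arbitrary arrivals can force linear regret. This paper locates the limit. We suppose that each arrival has a conditional law in a known convex set $K$, and that the law may otherwise depend on the history in any way.

**Contributions.** We first reduce this $T$-stage game to a deterministic problem with one branching time. Suppose some resources have arrived. An agent's *guaranteed quota* of a type is the least amount the clairvoyant could give her if the remaining arrivals have frequencies in $K$. The *slack* is the sum of these quotas minus the amount that has already arrived. The sign of the slack and its behavior at the end of the horizon place each instance in one of four phases.

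| Phase | Egalitarian welfare | Hölder mean, $q\in(-\infty,1)$ |
|---|---|---|
| stable | $O(1)$ | $O(1/T)$ |
| critical | $\Theta(T^{1/4})$ | $\Theta(T^{-1/2})$ |
| boundary | $\Theta(\sqrt T)$ | $\Theta(1)$ |
| linear | $\Theta(T)$ | $\Theta(T)$ |

*Table 1. Minimax regret for positive, generic utilities when $K$ is a full-dimensional polytope.*

Second, we show that a single policy, which serves the agent with the largest unfilled guaranteed quota, attains all these rates (Theorems 1 and 2). It never splits a resource and needs no non-degeneracy of the fluid problem. The ambiguity it tolerates can be large. In the degenerate example of Balseiro and Xia, the nominal probability is $1/2$. Regret stays bounded if that probability moves adversarially within any closed subinterval of $(0.2,0.8)$, and it is of order $\sqrt T$ on $[0.2,0.8]$.

Third, we treat arbitrary utilities under the egalitarian welfare (Theorem 3). We lose the explicit criterion, but sublinear regret on a slightly larger set still implies bounded regret. The four phases also carry over to network revenue management with generic fares (Corollary 2).

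### 1.1. Related work

**Fair allocation.** Devanur et al. (2019) allow an adversary to change the arrival distribution over time, and compare with a fluid benchmark rather than the realized hindsight optimum. Liao et al. (2022) analyze online fair allocation under non-stationary inputs. Yang et al. (2026) obtain polylogarithmic regret for smooth generalized means under unknown IID arrivals, and under non-stationary arrivals given historical samples. Our planner has no samples, and the past need not predict the future within $K$.

**Dynamic resource allocation.** Bounded regret with finitely many types is due to Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021). Li and Zhang (2026) obtain it with unknown IID probabilities by a first-order method.

The closest work is Vera and Banerjee (2021) and Banerjee and Freund (2024). They allow dependent arrivals under conditions on how well the remaining counts can be predicted, and the latter also give a $\sqrt T$ lower bound when their condition fails. Arguments of that kind absorb a small amount of ambiguity. Our contribution is the exact boundary, the rates on it, and a policy that reaches it. Cetin et al. (2025) treat general correlations given a simulator, with error $\varepsilon T$ relative to the best online policy.

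Serving the largest unfilled quota is the idea of the fluid Bayes selector of Vera and Banerjee. We replace its forecast quotas by worst-case ones, in the spirit of robust protection levels (Lan et al. 2008). Matching a hindsight benchmark at a known deadline is related to weak approachability (Vieille 1992), and the proof of Theorem 3 uses the steering argument of Blackwell (1956).

### 1.2. Notation

We write $[m]=\{1,\dots,m\}$, $\Delta_L$ for the probability simplex, $e_\ell$ for a unit vector, and $x^\pm=\max\{\pm x,0\}$. Norms and distances are $\ell_1$ unless indicated. Piecewise linear functions have finitely many pieces. Constants $c,C>0$ may change between lines. They depend on the utilities, the welfare metric and $K$, but not on $T$ or the arrival process.

## 2. Problem formulation

There are $n\ge2$ agents, $L\ge2$ types and a known horizon $T$. In period $t$ one unit of type $\ell_t$ arrives and is divided irrevocably among the agents. Agent $i$ values a unit of type $\ell$ at $\beta_\ell^i\in[0,1]$.

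Let $N_t\in\mathbb R_+^L$ count the arrivals through period $t$, and let $Y_t\in\mathbb R_+^{L\times n}$ record the amounts allocated. A matrix $Y\ge0$ is *feasible for* $N$ if $\sum_iY_\ell^i=N_\ell$ for every $\ell$. It gives agent $i$ the utility $B^i(Y)=\sum_\ell\beta_\ell^iY_\ell^i$.

The following assumption is in force except in Section 4.3.

**Assumption 1 (generic utilities).** All $\beta_\ell^i$ are positive. For any $k\ge2$ distinct agents $i_1,\dots,i_k$ and distinct types $\ell_1,\dots,\ell_k$, with $i_{k+1}=i_1$,
$$\prod_j\beta_{\ell_j}^{i_j}\ne\prod_j\beta_{\ell_j}^{i_{j+1}} .$$

This holds for Lebesgue-almost every $\beta$. It does not involve the arrival probabilities, so degenerate fluid problems are allowed.

### 2.1. Welfare metric

Welfare is the Hölder mean $w(B)=(\frac1n\sum_i(B^i)^q)^{1/q}$ for a fixed $q\in[-\infty,1)$, extended by continuity. The case $q=0$ is the Nash social welfare, and $q=-\infty$ is the egalitarian welfare $\min_iB^i$. We call $w$ *smooth* if $q$ is finite. We omit $q=1$, where the greedy policy has no regret.

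Let $\mathsf{OPT}(N)$ be the maximum of $w(B(Y))$ over $Y$ feasible for $N$. The *loss* of such a $Y$ is $\mathsf{OPT}(N)-w(B(Y))$.

### 2.2. Arrival model

An *ambiguity set* is a nonempty compact convex set $K\subset\Delta_L$ with $\underline p:=\min_{v\in K}\min_\ell v_\ell>0$. It is *full-dimensional* if it has interior points relative to $\Delta_L$. An arrival process is *admissible* if, almost surely,
$$p_t:=\mathbb P(\ell_t=\cdot\mid\ell_1,\dots,\ell_{t-1})\in K\qquad\text{for all }t .$$
Examples include IID arrivals with an unknown law in $K$, seasonal arrivals, and Markov chains whose initial law and transition rows lie in $K$. The planner knows $K$ and never observes $p_t$.

The regret $\mathcal R_T(\pi)$ of a policy $\pi$ is the supremum of its expected loss over admissible processes. The minimax regret is $\mathcal R_T^*(K)=\inf_\pi\mathcal R_T(\pi)$. Since $w$ is concave, averaging over a policy's internal randomness does not increase its regret. We therefore consider deterministic policies.

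## 3. Hindsight allocations and guaranteed quotas

Our first lemma converts welfare into distance from the hindsight allocation. All proofs are in the Appendix.

**Lemma 1.** *(a) For every $N\ge0$ there is a unique optimal allocation $X(N)$. The map $X$ is continuous, positively homogeneous and piecewise linear. In particular, it is $\Lambda$-Lipschitz for some $\Lambda\ge1$.*

*(b) Let $\|N\|=T$, let $Y$ be feasible for $N$, and put $\mathcal E=\max_{\ell,i}(Y_\ell^i-X_\ell^i(N))^+$. Under the egalitarian welfare, $c\,\mathcal E\le\mathrm{loss}\le C\mathcal E$. Under a smooth welfare,*
$$c\,\mathcal E^2/T\le\mathrm{loss}\le C\mathcal E^2/T+\sum_{\ell,i}d_\ell^i(N)Y_\ell^i .$$
*Here $0\le d_\ell^i\le C$, the function $d_\ell^i$ vanishes wherever $X_\ell^i>0$, and it is $(C/T)$-Lipschitz on $\{\|N\|=T\}$.*

Suppose the counts so far are $a\in\mathbb R_+^L$ and $\tau$ periods remain. Define the *guaranteed quotas* and the *slack* by
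$$f_\ell^i(a,\tau)=\min_{v\in K}X_\ell^i(a+\tau v),\qquad S(a,\tau)=\min_\ell\Big\{\sum_if_\ell^i(a,\tau)-a_\ell\Big\}.\tag{1}$$
Different agents may have different minimizers $v$. If $S<0$, then however the planner has divided the past arrivals, one of $n$ continuations leaves some agent with more than her hindsight share.

The function $S$ is positively homogeneous and $\Lambda'$-Lipschitz, where $\Lambda'=n\Lambda+1$. It satisfies $S(a,0)=0$ and $S(a,\tau)\le\tau$.

Without sampling noise, the normalized states before the deadline form the set
$$\mathcal G=\{((1-\theta)p,\theta):p\in K,\ 0<\theta\le1\}.$$
Noise can carry the state slightly outside $\mathcal G$. This matters near the deadline, where the slack tends to zero. We therefore define the *terminal margin*
$$\mu=\liminf_{\tau\downarrow0,\ \operatorname{dist}(a,K)\to0}\frac{S(a,\tau)}{\tau}.$$

**Definition 1.** The instance is

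- *stable* if $S>0$ on $\mathcal G$ and $\mu>0$;
- *critical* if $S>0$ on $\mathcal G$ and $\mu=0$;
- *linear* if $S<0$ somewhere on $\mathcal G$;
- *boundary* otherwise. That is, $S\ge0$ on $\mathcal G$, and either $S$ vanishes somewhere on $\mathcal G$ or $\mu<0$.

The phase depends on $q$ through $X$. Small ambiguity sets are always stable. Comparing each minimizer in (1) with one fixed point of $K$ gives $S(a,\tau)\ge\tau(\underline p-n\Lambda\operatorname{diam}K)$.

Near the deadline the slack scales exactly.

**Lemma 2.** *There is $\rho>0$ with the following properties.*

*(a) If $\operatorname{dist}(a,K)+\tau<\rho$, then $S(a,\tau)\ge\mu\tau$. Moreover, there is $p\in K$ such that $S((1-s)p+sa,s\tau)=sS(a,\tau)$ for all $s\in[0,1]$.*

*(b) There are $p\in K$ and $y\in\mathbb R^L$ with $\sum_\ell y_\ell=0$ such that $S((T-\tau)p+\tau y,\tau)=\mu\tau$ whenever $0\le\tau\le cT$.*

The rate in the critical phase depends on how long before the deadline noise can exhaust the slack. Define the *window* $h_T$ as the largest real $\tau\in[0,T]$ for which some $a\ge0$ satisfies
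$$\|a\|=T-\tau,\qquad\operatorname{dist}(a,(T-\tau)K)\le\sqrt T,\qquad S(a,\tau)\le\sqrt\tau.\tag{2}$$
Since $S(a,1)\le1$, we have $h_T\ge1$.

**Lemma 3.** *In the stable phase, $h_T=O(1)$. In the critical phase, $h_T=\Omega(\sqrt T)$ and $h_T=o(T)$. If in addition $K$ is a polytope, then $h_T=\Theta(\sqrt T)$.*

## 4. A policy that attains the minimax rates

**Algorithm 1: Worst-Case Quotas ($\mathsf{WCQ}$).** In each period $t=1,\dots,T$:

1. Observe the type $\ell$ and update $N_t$.
2. Compute $f^i=f_\ell^i(N_t,T-t)$ for every agent $i$.
3. Let $I=\{i:f^i>0\}$. If this set is empty, call the period *uncovered* and take $I=[n]$.
4. Give the whole resource to an agent $i\in I$ who maximizes $f^i-Y_{t-1,\ell}^i$.

The policy has no tuning parameter and does not use the phase.

### 4.1. Performance analysis

Let $r_T$ equal $1$, $\sqrt{h_T}$, $\sqrt T$ and $T$ in the stable, critical, boundary and linear phases, respectively.

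**Theorem 1.** *Under Assumption 1, for every ambiguity set, $\mathcal R_T(\mathsf{WCQ})=O(r_T)$ under the egalitarian welfare and $\mathcal R_T(\mathsf{WCQ})=O(r_T^2/T)$ under a smooth welfare.*

**Theorem 2.** *Under Assumption 1, suppose the instance is linear, is boundary, or is critical with $K$ full-dimensional. Then $\mathcal R_T^*(K)=\Omega(r_T)$ under the egalitarian welfare and $\mathcal R_T^*(K)=\Omega(r_T^2/T)$ under a smooth welfare.*

Together with Lemma 3, these theorems prove Table 1 and the following characterization.

**Corollary 1.** *Let Assumption 1 hold and let $K$ be full-dimensional. The minimax egalitarian regret is bounded if and only if the instance is stable, and otherwise it is $\Omega(T^{1/4})$. The minimax regret under a smooth welfare is bounded if and only if $S\ge0$ on $\mathcal G$, and otherwise it is $\Theta(T)$.*

Theorem 1 rests on a bound that holds on every sample path. Define
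$$M_t=N_t-\sum_{s\le t}p_s,\qquad D_t=\|M_T-M_t\|,\qquad S_t=S(N_t,T-t).$$
The martingale $M$ is the sampling noise. Call period $t$ *risky* if $S_t\le n(1+\Lambda D_t)$, so that future noise may overcome the current slack. Period $T$ is always risky. Let
$$Z=\max_{t\text{ risky}}\,(1+D_t+S_t^-),$$
and let $J$ be the number of uncovered periods.

**Proposition 1.** *The loss of $\mathsf{WCQ}$ is at most $CZ$ under the egalitarian welfare, and at most $C(Z^2/T+J)$ under a smooth welfare.*

The unknown probabilities enter this bound only through the noise. The guaranteed quotas have already absorbed all of their drift.

**Remark (inexact quotas).** The minimization in (1) is not convex in general. In the stable phase, bounded egalitarian regret survives errors of $\varepsilon(T-t)$ in the quotas, for a small enough fixed $\varepsilon$ (Appendix A.5). It then suffices to minimize over a fixed finite net of $K$. The number of linear programs solved per period is independent of $T$, although it may be exponential in $L$.

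### 4.2. The critical phase and the exponent 1/4

Consider a critical instance with $K$ a polytope. Every state in $\mathcal G$ has positive slack, but there are states of zero slack just outside $\mathcal G$. Over the whole horizon, noise displaces the counts by order $\sqrt T$. This is enough to reach such a state when order $\sqrt T$ periods remain. The planner then has no room for error, and the noise in those last periods is of order $T^{1/4}$.

Two difficulties arise in making this exact. First, the states of zero slack may form a thin set that noise alone rarely hits. Our adversary waits for a favorable fluctuation and then steers to the required state, which is where full dimensionality is used. Second, a union bound over periods would cost a logarithm in the upper bound. We avoid it by using Lemma 2 to rescale every risky state to the scale of the window.

### 4.3. Beyond generic utilities

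With ties or zeros in $\beta$, the hindsight allocation need not be unique. The following structure survives.

**Theorem 3.** *Consider the egalitarian welfare and any $\beta\in[0,1]^{L\times n}$.*

*(a) For every ambiguity set $K$, either $\mathcal R_T^*(K)=\Theta(T)$ or $\mathcal R_T^*(K)=O(\sqrt T)$.*

*(b) Suppose $K$ lies in the interior, relative to $\Delta_L$, of an ambiguity set $K'$ with $\mathcal R_T^*(K')=o(T)$. Then $\mathcal R_T^*(K)=O(1)$.*

### 4.4. Network revenue management

Suppose a request of type $\ell$ pays a fare $\phi_\ell>0$ and consumes resources $A_\ell\ge0$ if accepted. Capacities are $bT$ with $b>0$. The benchmark is
$$\max\{\phi^\top x:Ax\le b\|N\|,\ 0\le x\le N\}.$$
For almost every fare vector, its solution $x(N)$ is unique for all $N$. Treat acceptance and rejection as two agents, and put $X(N)=(x(N),N-x(N))$.

**Corollary 2.** *If $x(N)$ is unique for all $N$, the egalitarian conclusions of Theorems 1 and 2 hold for revenue regret. The phases are computed from this $X$, and the policy is $\mathsf{WCQ}$ with infeasible acceptances turned into rejections.*

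## 5. An example

Take the egalitarian instance of Balseiro and Xia (2022), with $\beta_1=(1,\frac12)$ and $\beta_2=(\frac12,1)$. It satisfies Assumption 1. Equalizing the two utilities gives
$$X_1^2(N)=\tfrac23(N_1-N_2)^+,\qquad X_1^1(N)=N_1-X_1^2(N),$$
and symmetrically for type 2.

Let $K=\{(x,1-x):\alpha\le x\le\omega\}$ and $g=a_1-a_2$. Agent 2's quota of type 1 is attained at $x=\alpha$. Agent 1's is attained at an endpoint, by concavity. The type-1 term of (1) is therefore
$$\min\Big\{\tau\alpha,\ \tau\omega-\tfrac23\min\big\{(g+\tau(2\omega-1))^+,\,2\tau(\omega-\alpha)\big\}\Big\}.$$
This is at least $\tau(4\alpha-\omega)/3$, with equality when $g+\tau(2\alpha-1)\ge0$. It equals $\tau\alpha$ when $g+\tau(2\omega-1)\le0$. The type-2 term is symmetric.

**Symmetric ambiguity.** Let $[\alpha,\omega]=[\frac12-\delta,\frac12+\delta]$ with $0<\delta<\frac12$. The equality case occurs on $\mathcal G$, and $4\alpha-\omega=\frac32-5\delta$. The minimax regret is thus $O(1)$ for $\delta<0.3$, $\Theta(\sqrt T)$ for $\delta=0.3$, and $\Theta(T)$ for $\delta>0.3$.

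By comparison, consider the $\mathsf{BIRT}_\eta$ policy of Balseiro and Xia, run with the nominal probability $\frac12$. Along the horizons $T=\lfloor\exp(\eta^k)\rfloor$, it gives each type to the agent who values it more for all but $o(T)$ periods. Its regret on these horizons is linear for every $\delta>0$.

**One-sided ambiguity.** Let $\omega=\frac12$ and $0<\alpha<\frac12$. On $\mathcal G$ the type-1 term equals $\tau\alpha>0$. The type-2 term is always at least $\tau(1+\alpha)/3$. The equality case for type 1 occurs arbitrarily close to $a=(\frac12,\frac12)$, $\tau=0$, so $\mu$ has the sign of $\alpha-\frac18$. The minimax regret is $O(1)$ for $\alpha>\frac18$, $\Theta(T^{1/4})$ for $\alpha=\frac18$, and $\Theta(\sqrt T)$ for $\alpha<\frac18$.

## 6. Conclusion

For generic utilities, the possibility of bounded regret under ambiguity comes down to whether the agents' guaranteed quotas cover what has already arrived. Smooth welfare metrics need only nonnegative slack, while the egalitarian welfare needs a margin. Three questions remain open: an explicit criterion when utilities have ties, the critical rate for lower-dimensional $K$, and the complexity of computing the quotas when there are many types.

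## Appendix A. Proofs

We use two published results.

- *Hoffman (1952).* For a fixed matrix $H$ there is $C$ such that $\operatorname{dist}(x,\{z:Hz\le b\})\le C\|(Hx-b)^+\|$ for all $x$ and all $b$ for which the set is nonempty.
- *Hajek (1982).* Suppose a nonnegative adapted process starts at zero, has bounded increments, and has conditional drift at most $-\varepsilon<0$ above a fixed level. Then it has an exponential moment bounded uniformly in time.

### A.1. Proof of Lemma 1

**(a)** Let $N\ne0$. For finite $q$, put $\varphi(x)=x^q/q$, or $\varphi(x)=\log x$ if $q=0$. Maximizing $w$ is the same as maximizing $\sum_i\varphi(B^i)$. Since $\varphi$ is strictly concave, $\varphi'(0+)=\infty$ and $\beta>0$, the optimal utility vector $B$ is unique and positive. Let $\lambda=\nabla w(B)$.

For $q=-\infty$, every optimal allocation equalizes utilities. Otherwise an agent above the minimum could give a little to all the others. So $B$ is again unique and positive. Let $\lambda\in\Delta_n$ be an optimal dual solution.

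In both cases put $\pi_\ell=\max_i\lambda^i\beta_\ell^i>0$, and call $(\ell,i)$ *tight* if $\lambda^i\beta_\ell^i=\pi_\ell$. By the optimality conditions, optimal allocations use only tight pairs. Every agent receives something, so $\lambda>0$. A cycle of tight pairs would violate Assumption 1. Hence the tight pairs form a forest that meets every agent and every type.

On one tree of this forest, the tight equations determine $\lambda$ and $\pi$ up to a common factor. This determines $B$ on the tree up to a factor, because $B^i\propto(\lambda^i)^{-1/(1-q)}$ for finite $q$ and $B$ is constant for $q=-\infty$. The identity $\sum_i\lambda^iB^i=\sum_\ell\pi_\ell N_\ell$, summed over the tree, then makes $B$ a linear function of $N$. Removing leaves one at a time determines the allocation, again linearly.

Thus $X(N)$ is unique, and it is the value at $N$ of one of finitely many linear maps. Uniqueness and the continuity of $\mathsf{OPT}$ make $X$ continuous. Consider the hyperplanes on which two distinct coordinate functionals of those linear maps agree. By continuity, $X$ is linear on each cell of this arrangement. Homogeneity of $X$ follows from that of $w$.

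**(b)** Write $X=X(N)$, $B=B(X)$ and $B'=B(Y)$. Since $X$ and $Y$ have equal row sums, $2\mathcal E\le\|Y-X\|\le2nL\mathcal E$. The matrix $X$ is the only feasible allocation with utilities at least $B$. Hoffman's bound therefore gives
$$\|Y-X\|\le C\|(B-B')^+\|.\tag{3}$$
For the egalitarian welfare, $\|(B-B')^+\|\le n\cdot\mathrm{loss}$ and $\mathrm{loss}\le\|Y-X\|$. This proves the claim.

For smooth $w$, put $d_\ell^i=\pi_\ell-\lambda^i\beta_\ell^i$. By (a), $B/T$ is a Lipschitz function of $N/T$ with values in a compact subset of the open orthant. This gives the stated properties of $d$. Euler's identity $\lambda^\top B=w(B)$ yields
$$\mathrm{loss}=\sum_{\ell,i}d_\ell^iY_\ell^i+\big[\lambda^\top B'-w(B')\big].$$
The bracket is at most $C\|B'-B\|^2/T$. For $\|B'-B\|\le cT$ this is Taylor's theorem, and otherwise it holds because the bracket is at most $CT$. The upper bound follows.

For the lower bound, suppose first that $w(B')\le w(B)/2$. Then the loss is at least $cT\ge c\,\mathcal E^2/T$. Otherwise, we use that $\varphi$ is $(1-q)$-strongly concave on $(0,1]$. First-order optimality of $B$ gives
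$$n\varphi(w(B)/T)-n\varphi(w(B')/T)\ge\frac{1-q}{2T^2}\|B-B'\|_2^2 .$$
The left side is at most $C\cdot\mathrm{loss}/T$, since both arguments are bounded away from zero. Now apply (3). ∎

### A.2. Proof of Lemma 2

Fix $p\in K$. By Lemma 1 there are a radius $\rho_p\in(0,\underline p)$ and a positively homogeneous, piecewise linear, $\Lambda$-Lipschitz map $X'_p$ on $\mathbb R^L$ such that
$$X(p+z)=X(p)+X_p'(z)\qquad\text{for }\|z\|<\rho_p .$$
Its rows satisfy $\sum_iX_p'(z)_\ell^i=z_\ell$. If $\tau>0$ and $\|a-p\|+\tau<\rho_p$, it follows that
$$S(a,\tau)=\tau\,\psi_p\Big(\frac{a-p}\tau\Big),\qquad\psi_p(y)=\min_{\ell}\ \min_{v_1,\dots,v_n\in K}\Big[\sum_iX_p'(y+v_i)_\ell^i-y_\ell\Big].\tag{4}$$

The function $\psi_p$ attains its infimum. Indeed, for fixed $\ell$ and $v_1,\dots,v_n$, the bracket is piecewise linear in $y$ and at least $-n\Lambda$. It therefore has a minimum over $y$. That minimum is Lipschitz in $(v_1,\dots,v_n)$, and $K$ is compact.

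Cover $K$ by finitely many open balls with centers $p\in K$ and radii $\rho_p/2$. Let $\rho$ be the least of these radii. Every $(a,\tau)$ as in (a) satisfies $\|a-p\|+\tau<\rho_p$ for one of the centers, so (4) gives the scaling identity. Every $y$ occurs in (4) at points arbitrarily close to $(p,0)$. Hence $\mu$ is the least value of $\min\psi_p$ over the centers. This proves (a).

Let $p$ and $y_0$ attain this value. By (4) and homogeneity, $S(\sigma p+\tau y_0,\tau)=\mu\tau$ whenever $\tau/\sigma$ is small. Take $y=y_0-(\mathbf 1^\top y_0)p$ and $\sigma=T-\tau-\tau\mathbf 1^\top y_0$ to obtain (b). ∎

### A.3. Proof of Lemma 3

In both phases $S>0$ on $\mathcal G$. Fix $\theta_0>0$. By compactness, a pair that meets the first two conditions of (2) with $\tau\ge\theta_0T$ has $S(a,\tau)\ge c(\theta_0)T-\Lambda'\sqrt T$. This exceeds $\sqrt\tau$ for large $T$, so $h_T=o(T)$.

For large $T$, Lemma 2(a) therefore applies to $(a,\tau)/T$ for every pair satisfying (2). If $\mu>0$, it gives $\mu\tau\le\sqrt\tau$, so $h_T\le\mu^{-2}$. If $\mu=0$, the pair in Lemma 2(b) with $\tau=\sqrt T/(1+\|y\|)$ satisfies (2). Hence $h_T=\Omega(\sqrt T)$.

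Suppose $K$ is a polytope. Then $S$ is piecewise linear and the closure of $\mathcal G$ is a polytope. Subdivide this closure into polytopes on which $S$ is linear. At each vertex, either $\tau=0=S$ or $S>0$. Hence $S\ge c\tau$ on $\mathcal G$. Now (2) implies $c\tau-\Lambda'\sqrt T\le\sqrt\tau$, so $h_T=O(\sqrt T)$. ∎

### A.4. Proof of Proposition 1

Suppose agent $i$ receives a resource of type $\ell$ in period $t$. Quotas outside $I$ are zero, so
$$\sum_{j\in I}(f^j-Y_{t-1,\ell}^j)\ge\sum_jf^j-N_{t,\ell}\ge S_t .$$
The largest summand is at least $S_t/|I|\ge S_t^+/n-S_t^-$. Therefore $Y_{t,\ell}^i\le f^i+1+S_t^--S_t^+/n$.

Put $\tilde N=N_t+\sum_{s>t}p_s$. By convexity of $K$, $\tilde N\in N_t+(T-t)K$, and so $X_\ell^i(\tilde N)\ge f^i$. Also $\|\tilde N-N_T\|=D_t$. Hence
$$Y_{t,\ell}^i-X_\ell^i(N_T)\le1+\Lambda D_t+S_t^--S_t^+/n.\tag{5}$$
If the left side is positive, then $t$ is risky and the right side is at most $\Lambda Z$. Apply this to the last period in which each pair $(\ell,i)$ is used. We get $\mathcal E\le\Lambda Z$, and Lemma 1 proves the egalitarian claim.

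For smooth $w$ it remains to bound $d_\ell^i(N_T)Y_{T,\ell}^i$. Suppose $d_\ell^i(N_T)>0$, so that $X_\ell^i(N_T)=0$. If the pair is used only in uncovered periods, the product is at most $CJ$.

Otherwise, let $t$ be the last covered period in which the pair is used. The left side of (5) is positive, so $t$ is risky and $Y_{T,\ell}^i\le\Lambda Z+J$. Moreover $X_\ell^i(\tilde N)\ge f^i>0$, so $d_\ell^i(\tilde N)=0$ and $d_\ell^i(N_T)\le CD_t/T\le CZ/T$. The product is at most $C(Z^2/T+J)$. ∎

### A.5. Proof of Theorem 1

The loss never exceeds $T$. This settles the linear phase and lets us assume that $T$ is large. Put $W=\max_t\|M_t\|$. The maximal Azuma inequality gives, for every admissible process and every $m\ge1$,
$$\mathbb P(W>x)\le Ce^{-cx^2/T},\qquad\mathbb E\max_{\tau\le\min\{m,T\}}D_{T-\tau}^8\le Cm^4.\tag{6}$$

**Boundary phase.** Since $N_t-M_t\in tK$ and $S\ge0$ on $\mathcal G$, we have $S_t\ge-\Lambda'\|M_t\|$. Thus $Z\le1+CW$ and $\mathbb EZ^2=O(T)$.

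If period $t$ is uncovered and has type $\ell$, then $S_t\le-N_{t,\ell}\le-t\underline p+\|M_t\|$. This forces $(\Lambda'+1)\|M_t\|\ge t\underline p$, which has probability at most $Ce^{-ct}$. Hence $\mathbb EJ=O(1)$, and Proposition 1 applies.

**Stable and critical phases.** Fix a small $\varepsilon>0$. By (6), the event $\{W>\varepsilon T\}$ contributes at most $CTe^{-cT}$ to the regret. We work on its complement and write $\tau=T-t$.

If $\tau\ge\rho T/3$, compactness gives $S_t\ge cT-\Lambda'W$. For small $\varepsilon$, this exceeds $n(1+2\Lambda W)$, so $t$ is not risky. If $\tau<\rho T/3$, then Lemma 2(a) applies to $(N_t,\tau)/T$, and $S_t\ge\mu\tau\ge0$. In particular, $S_t^-=0$ for all $t$, and $J=0$.

Write $h=h_T$ and define
$$\kappa=\max\Big\{1,\ \frac W{\sqrt T},\ \max_\tau\frac{D_{T-\tau}}{h^{-1/4}\max\{\tau,h\}^{3/4}}\Big\}.$$
By (6), the range $2^{k-1}h<\tau\le2^kh$ contributes at most $C4^{-k}$ to $\mathbb E\kappa^8$. The range $\tau\le h$ and the term $W/\sqrt T$ each contribute at most $C$. So $\mathbb E\kappa^8\le C$.

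We claim that every risky period has $\tau\le C\kappa^4h$. Let $t$ be risky with $\tau\ge2h$, and put $s=2h/\tau$. Take $p$ from Lemma 2(a) and set $a=(1-s)Tp+sN_t$. Then $\|a\|=T-2h$. By convexity of $K$ and the scaling identity,
$$\operatorname{dist}(a,(T-2h)K)\le sW\le s\kappa\sqrt T,\qquad S(a,2h)=sS_t\le Cs\kappa h^{-1/4}\tau^{3/4}.$$
Since $2h>h_T$, the pair $(a,2h)$ violates (2). Either $s\kappa>1$, which gives $\tau<2\kappa h$. Or $Cs\kappa h^{-1/4}\tau^{3/4}>\sqrt{2h}$, which gives $\tau\le C\kappa^4h$. This proves the claim.

The definition of $\kappa$ now gives $Z\le C\kappa^4\sqrt h$. Hence $\mathbb E[Z^2;W\le\varepsilon T]\le Ch_T$. Proposition 1 and Lemma 3 complete the proof. ∎

**Inexact quotas.** In the stable phase we have just shown that $S_t\ge c\tau$ for all $t$, outside an event of exponentially small probability. Suppose the policy uses nonnegative quotas with errors at most $\varepsilon'\tau$, where $\varepsilon'\le c/(4n)$. The derivation of (5) then gives
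$$\mathcal E\le1+\max_\tau\big(\Lambda D_{T-\tau}-c\tau/(2n)\big)^+ .$$
By Azuma's inequality, the expected positive parts have a bounded sum over $\tau$.

### A.6. Proof of Theorem 2

Fix a policy. By Lemma 1(b), it suffices to find an admissible process for which $\mathcal E\ge cr_T$ with probability at least $c$, for all large $T$. We use two lemmas.

**Lemma 4 (hitting).** *Given $R,\varepsilon>0$, there is $c>0$ such that the following holds for all large $m$. Let $v\in K$, and let $z$ satisfy $\mathbf 1^\top z=m$ and $\|z-mv\|\le R\sqrt m$. Then the counts of $m$ IID arrivals with law $v$ fall within $\varepsilon\sqrt m$ of $z$ with probability at least $c$.*

*Proof.* Otherwise there is a sequence with $m\to\infty$ along which the probability tends to zero, while $v$ and $(z-mv)/\sqrt m$ converge. The centered and scaled counts converge in law to a Gaussian. Since the limit of $v$ is positive, this Gaussian has full support on $\{y:\mathbf 1^\top y=0\}$. This is a contradiction. ∎

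**Lemma 5 (branching).** *Fix $R$, and let $t=T-\tau$ with $\tau$ large. Suppose that under some admissible process the following holds with probability at least $c$. There are a type $\ell$ and vectors $z_1,\dots,z_n\ge0$ of norm $T$, possibly depending on the history, such that*
$$\operatorname{dist}(z_i-N_t,\tau K)\le R\sqrt\tau\quad\text{for all }i,\qquad N_{t,\ell}-\sum_iX_\ell^i(z_i)\ge n(x+\Lambda\sqrt\tau).$$
*Then some admissible process has $\mathbb P(\mathcal E\ge x)\ge c'$, where $c'>0$ depends only on $c$, $R$ and $K$.*

*Proof.* On this event, some agent $i$ has $Y_{t,\ell}^i\ge X_\ell^i(z_i)+x+\Lambda\sqrt\tau$. The policy is deterministic, so this agent is a function of the history. Continue with IID arrivals whose law $v\in K$ satisfies $\|z_i-N_t-\tau v\|\le R\sqrt\tau$. By Lemma 4, $\|N_T-z_i\|\le\sqrt\tau$ with probability bounded below. Allocations are irrevocable, so $\mathcal E\ge x$ in that case. ∎

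In each case below, $\ell$ and $v_1,\dots,v_n$ denote minimizers in (1) at the state under consideration. We let $k$ be any type other than $\ell$, and $\gamma$ a sufficiently large constant.

**Linear phase.** Let $S((1-\theta)p,\theta)<0$, and put $\tau=\lceil\theta T\rceil$. Use IID arrivals with law $p$ until $t=T-\tau$. With probability tending to one, $S(N_t,\tau)\le-cT$. Apply Lemma 5 with $z_i=N_t+\tau v_i$, using the minimizers at $(N_t,\tau)$. We obtain $x=\Omega(T)$.

**Boundary phase, $\mu<0$.** Take $p$ and $y$ from Lemma 2(b), and put $\tau=\lceil\gamma\sqrt T\rceil$. Use the law $p$ until $t=T-\tau$. By Lemma 4, $N_t$ is within $\sqrt T$ of $tp+\tau y$ with probability bounded below. In that case $S(N_t,\tau)\le(\mu\gamma+\Lambda')\sqrt T$. Apply Lemma 5 with $z_i=N_t+\tau v_i$, again using the minimizers at $(N_t,\tau)$. For large $\gamma$ we obtain $x=\sqrt T$.

**Boundary phase, $S((1-\theta)p,\theta)=0$ with $0<\theta<1$.** Put $z_i=T((1-\theta)p+\theta v_i)$. Then $\sum_iX_\ell^i(z_i)=T(1-\theta)p_\ell$. Use the law $p$ until $t=\lfloor(1-\theta)T\rfloor$. By Lemma 4, $N_t$ is within $\sqrt T$ of $tp+\gamma\sqrt T(e_\ell-e_k)$ with probability bounded below. In that case
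$$N_{t,\ell}-\sum_iX_\ell^i(z_i)\ge(\gamma-2)\sqrt T ,$$
and each $z_i-N_t$ is within $O(\sqrt T)$ of $(T-t)K$. Since $T-t\ge\theta T$, Lemma 5 applies with $x=\sqrt T$.

**Boundary phase, $S(0,1)=0$.** Here $X_\ell^i(z_i)=0$ for $z_i=Tv_i$. Use any law in $K$ for $t=\lceil\gamma\sqrt T\rceil$ periods. With probability tending to one, $N_{t,\ell}\ge t\underline p/2$. Each $z_i-N_t$ is within $2t$ of $(T-t)K$. Lemma 5 applies with $x=\sqrt T$.

**Critical phase.** Let $(a,h)$ satisfy (2) with $h=h_T$, and put $z_i=a+hv_i$. Then $\sum_iX_\ell^i(z_i)\le a_\ell+\sqrt h$.

Since $K$ is full-dimensional, it contains all vectors of coordinate sum one within some distance $\delta>0$ of a point $v^\circ$. Put $\tau=\lceil h\rceil$, $t=T-\tau$ and
$$a^*=a-(\tau-h)v^\circ+\gamma\sqrt h\,(e_\ell-e_k).$$
If $\|N_t-a^*\|\le\sqrt h$, then
$$N_{t,\ell}-\sum_iX_\ell^i(z_i)\ge(\gamma-3)\sqrt h,\qquad\operatorname{dist}(z_i-N_t,\tau K)\le(2\gamma+1)\sqrt h .$$
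Lemma 5 then applies with $x=\sqrt h$. It remains to reach $a^*$ to within $\sqrt h$ with probability bounded below.

By Lemma 3, $t\ge T/2$ and $h\ge c\sqrt T$. By (2), there is $p\in K$ with $\|a^*-tp\|=O(\sqrt T)$. Put $m=\lceil\sqrt T/\delta\rceil$, and use the law $p$ for the first $t-m$ periods. The target $a^*-mv^\circ$ is within $O(\sqrt T)$ of the mean $(t-m)p$. By Lemma 4, $N_{t-m}$ lands within $\sqrt T$ of this target with probability bounded below.

On that event, $v=(a^*-N_{t-m})/m$ has coordinate sum one and lies within $\delta$ of $v^\circ$. So $v\in K$. Use the law $v$ for the next $m$ periods, which makes the conditional mean of $N_t$ equal to $a^*$. Since $m=O(h)$, Lemma 4 gives $\|N_t-a^*\|\le\sqrt h$ with probability bounded below. ∎

### A.7. Proof of Theorem 3

For (a), put $K'=K$. If $\liminf_T\mathcal R_T^*(K')/T>0$, the regret is $\Theta(T)$ and there is nothing more to prove. In both parts we may thus assume that this lower limit is zero. For the egalitarian welfare, $\mathsf{OPT}$ and $Y\mapsto w(B(Y))$ are $1$-Lipschitz.

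**Step 1: a deterministic strategy.** Fix finitely many lengths $s_j>0$ with sum $T$. Consider a game in which vectors $v_j\in K'$ are revealed in turn, and the planner must at once divide the fractional supply $s_jv_j$. We claim that she can guarantee a loss of at most $1$.

Take a much longer horizon $T'$ and a policy with regret $o(T')$ on $K'$. Split $T'$ into blocks whose lengths $m_j$ are within one of $s_jT'/T$. Run the policy on IID arrivals with law $v_j$ in block $j$. Its expected allocation in that block depends only on $v_1,\dots,v_j$ and has row sums $m_jv_j$. Multiplied by $s_j/m_j$, it is a valid move in the game.

By concavity of $w$,
$$w(B(\mathbb EY_{T'}))\ge\mathbb E\,\mathsf{OPT}(N_{T'})-o(T')\ge\mathsf{OPT}(\mathbb EN_{T'})-o(T'),$$
uniformly in the $v_j$. Multiply by $T/T'$. The rounding errors vanish as $T'\to\infty$, which proves the claim.

**Step 2: a virtual supply.** Fix $v^\circ\in K$. For (a), take $\gamma=\varepsilon=0$. For (b), take $\gamma,\varepsilon>0$ so small that $\gamma v^\circ+(1-\gamma)K'$ contains every vector of coordinate sum one within Euclidean distance $\varepsilon$ of $K$.

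Feed the strategy of Step 1 with the supply $\gamma Tv^\circ$ at time zero, if $\gamma>0$. In period $t$, feed it the supply $(1-\gamma)v_t$, where
$$v_t\in\arg\max_{v\in K'}Q_{t-1}^\top v,\qquad Q_t=N_t-\gamma tv^\circ-(1-\gamma)\sum_{s\le t}v_s .$$
The increments of $Q$ have coordinate sum zero and Euclidean norm at most $\sqrt2$. Since $p_t\in K$, the choice of $v_t$ gives
$$\mathbb E[Q_{t-1}^\top(Q_t-Q_{t-1})\mid\text{past}]\le-\varepsilon\|Q_{t-1}\|_2.\tag{7}$$
Let $\tilde Y_t$ be the cumulative virtual allocation. Its row sums are $N_t-Q_t+\gamma(T-t)v^\circ$.

**Step 3: the real allocation.** Give a real arrival of type $\ell$ to an agent who maximizes $\tilde Y_{t,\ell}^i-Y_{t-1,\ell}^i$. These differences sum to at least $\gamma\underline p(T-t)-\|Q_t\|_2$. Since $\tilde Y$ is nondecreasing, every entry of $Y_T-\tilde Y_T$ is at most $1+U$, where
$$U=\max_t\big(\|Q_t\|_2-\gamma\underline p(T-t)\big)^+ .$$
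The row sums of $Y_T$ and $\tilde Y_T$ differ by $Q_T$, and $\|Q_T\|_2\le U$. Hence $\|Y_T-\tilde Y_T\|\le C(1+U)$. The virtual loss is at most $1$, so the real loss is at most $C(1+U)$.

For (a), (7) makes $\|Q_t\|_2^2+2(T-t)$ a nonnegative supermartingale. Hence $\mathbb P(U\ge x)\le2T/x^2$, and $\mathbb EU=O(\sqrt T)$.

For (b), (7) shows that the drift of $\|Q_t\|_2$ is at most $-\varepsilon+1/\|Q_{t-1}\|_2$. Hajek's theorem gives an exponential moment bounded uniformly in $t$. Therefore
$$\mathbb EU\le\sum_{\tau=0}^T\mathbb E\big(\|Q_{T-\tau}\|_2-\gamma\underline p\tau\big)^+=O(1).\qquad∎$$

### A.8. Proof of Corollary 2

The unique solution $x(N)$ is continuous in $N$ and is given by one of finitely many bases. So $X$ satisfies Lemma 1(a). Hoffman's bound, applied to the optimal face, shows that every allocation respecting the capacities loses at least $c\,\mathcal E$ in revenue. The proof of Theorem 2 therefore applies unchanged.

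For the upper bound, run $\mathsf{WCQ}$ on its own intended decisions, ignoring capacities. Sections A.4 and A.5 give $\mathbb E\,\mathcal E=O(r_T)$. The intended acceptances earn at least the benchmark minus $C\mathcal E$. They use at most $b_kT+C\mathcal E$ of each resource $k$.

Suppose a shortage of resource $k$ forces $F_k\ge1$ rejections. Then actual use of that resource exceeds $b_kT-C$. Intended use exceeds actual use by at least $cF_k$. Hence $F_k\le C(1+\mathcal E)$, and the revenue loss is at most $C(1+\mathcal E)$. ∎
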